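# Kernel estimation for time series: Sharp conditions for almost everywhere consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the assumptions of bounded predictive densities and decaying predictive dependence can be relaxed if a density estimate need only converge almost surely at almost every point. For stationary ergodic series and Riemann integrable kernels with bounded support, finite mutual information between one observation and the past suffices, under the bandwidth condition of the independent case. In particular, the bound on the predictive density may be random if it has a logarithmic moment. No estimator does better: if a tail restriction on this bound allows an infinite logarithmic moment, no estimator is consistent over the resulting class. For regular bandwidths and nonnegative kernels bounded away from zero near the origin, we give a series test that is necessary and sufficient for consistency over classes defined by both the height of the predictive density and the decay of predictive dependence. The positive results extend to regression with bounded responses.

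*Keywords:* Kernel estimation; Nonlinear time series; Predictive dependence; Mutual information; Strong consistency; Maximal inequality

## 1. Introduction

For independent and identically distributed (iid) observations, the kernel density estimate converges almost surely at almost every point, whatever the density, under mild conditions on the bandwidth. For dependent observations, ergodicity is not enough. Györfi and Lugosi [6] showed that kernel estimates can fail for an ergodic process, and Adams and Nobel [1] showed that no procedure works for all such processes.

Wu, Huang and Huang [17] developed a theory for processes of the form

$$X_t=G(\mathcal F_t),\qquad \mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t),\tag{1}$$

with iid $\varepsilon_t$. They make two kinds of assumption. The first limits *height*: the conditional density $f_1(x|\mathcal F_0)$ of $X_1$ is bounded by a constant. The second limits *memory*: the predictive dependence measures of Wu [16] decay sufficiently fast. From these they obtain central limit theorems and uniform rates.

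This paper asks how much of each assumption is needed for the estimate to converge at all, and whether one can be traded for the other. Call an estimator *pointwise consistent* if, for Lebesgue almost every $x$, it converges almost surely to the marginal density $f(x)$. Regard

$$c_0=\operatorname*{ess\,sup}_x f_1(x|\mathcal F_0)$$

as a random variable, and let $\tau(k)$ be the tail sum of the predictive dependence measures in total variation, defined in (4). Let $n_j$ be the first power of two at which the bandwidth is at most $2^{-j}$. For regular bandwidths, the answer is the condition

$$\sum_{j=1}^\infty\min\{\mathbb P(c_0>2^j),\ \tau(n_j)\}<\infty .\tag{2}$$

Section 2 states the results for density estimation and Section 3 treats regression. Section 4 gives examples, Section 5 discusses earlier work, and Section 6 contains the main proofs.

The results have three main features.

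1. Either assumption can be dropped entirely. For regular bandwidths $b_n$, it suffices that $\mathbb E\log^+c_0<\infty$, or that the predictive dependence measures be summable against $\log(1/b_k)$.
2. Condition (2) is exact for nonnegative kernels bounded away from zero near the origin. If prescribed bounds on its two terms make the series diverge, the kernel estimate diverges for some process obeying those bounds.
3. When nothing is assumed about memory, the logarithmic moment is exact for *all* estimators.

The counterexamples are of the form (1) with iid inputs and have uniform marginal distribution.

Throughout, $(\varepsilon_t)$ is a stationary ergodic sequence in a standard Borel space, and $X_0$ has a density $f$. The choice $\varepsilon_t=X_t$ is allowed. When the $\varepsilon_t$ are iid we call (1) a *Bernoulli shift*. We write $\|\cdot\|_p$ for the $\mathcal L^p(\mathbb P)$ norm, $|A|$ for Lebesgue measure or cardinality, and $j(b)=\lceil\log_2(1/b)\rceil$.

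## 2. Kernel density estimation

The kernel estimate with bandwidth $b$ is

$$\hat f_{n,b}(x)=\frac1n\sum_{t=1}^nK_b(x-X_t),\qquad K_b(u)=K(u/b)/b .$$

**Condition 1.** *The kernel $K$ is Borel and Riemann integrable, has bounded support, and satisfies $\int K=1$.*

### 2.1. Dependence measures

Let $f_k(x|\mathcal F_0)$ be the conditional density of $X_k$ given $\mathcal F_0$, when it exists. Statements involving $c_0$ or $\tau$ presuppose that $f_1$ exists.

For a Bernoulli shift, let $\mathcal F_i^*$ be $\mathcal F_i$ with $\varepsilon_0$ replaced by an independent copy. Following [17], put

$$\theta_{k,p}(x)=\|f_{1+k}(x|\mathcal F_0)-f_{1+k}(x|\mathcal F_0^*)\|_p\le\|f_1(x|\mathcal F_k)-f_1(x|\mathcal F_k^*)\|_p ,\tag{3}$$

where the inequality is Jensen's. The theory in [17] uses $p>1$. We need the endpoint $p=1$:

$$\bar\theta_1(k)=\int\theta_{k,1}(x)\,dx,\qquad \tau(k)=\sum_{i\ge k-1}\bar\theta_1(i).\tag{4}$$

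Height and memory can be combined in one coefficient. Let $\mu(dx)=\{1+f(x)\}\,dx$. Let $\Pi_k$ be the law of $(X_k,\mathcal F_0)$, and let $\Lambda$ be the product of $\mu$ and the law of $\mathcal F_0$. Define

$$\delta(k,u)=\sup_A\{\Pi_k(A)-u\Lambda(A)\},\qquad k\in\mathbb N,\ u\ge1 .\tag{5}$$

This is the expected mass of the $k$-step predictive distribution lying above the level $u(1+f)$. The definition does not require a conditional density.

**Lemma 1.** (i) *The coefficient $\delta(k,u)$ is nonincreasing in $k$ and in $u$.*

(ii) *If $f_k$ exists and $\xi_k=f_k(X_k|\mathcal F_0)/\{1+f(X_k)\}$, then $\delta(k,u)\le\mathbb P(\xi_k>u)$.*

(iii) *For a Bernoulli shift, $\delta(k,u)\le\min\{\mathbb P(c_0>u),\tau(k)\}$.*

**Proof.** The pair $(X_{k+1},\mathcal F_0)$ has the law of $(X_k,\mathcal F_{-1})$, and $\mathcal F_{-1}$ is a function of $\mathcal F_0$. This gives (i). Part (ii) follows from

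$$\delta(k,u)=\mathbb E\int\big[f_k(x|\mathcal F_0)-u\{1+f(x)\}\big]_+dx .\tag{6}$$

Since $\xi_1\le c_0$, parts (i) and (ii) give the first bound in (iii). For the second, reverse martingale convergence yields

$$f_k(x|\mathcal F_0)-f(x)=\sum_{m\ge0}\{f_{k+m}(x|\mathcal F_{-m})-f_{k+m+1}(x|\mathcal F_{-m-1})\}.$$

The $m$th term has the law of $\mathbb E[f_{k+m}(x|\mathcal F_0)-f_{k+m}(x|\mathcal F_0^*)\mid\mathcal F_0]$. Its $\mathcal L^1$ norm is therefore at most $\theta_{k+m-1,1}(x)$. Integrate over $x$ and use (6). □

### 2.2. Strong consistency

**Theorem 1.** *Assume Condition 1. Let $k_1\le k_2\le\cdots$ be positive integers such that*

$$\sum_{j=1}^\infty\delta(k_j,2^j)<\infty .\tag{7}$$

*Let $0<b_n\le\bar b_n\to0$ satisfy*

$$\frac{nb_n}{k_{j(b_n)}\log\log n}\to\infty .\tag{8}$$

*Then, for almost every $x$,*

$$\sup_{b_n\le b\le\bar b_n}|\hat f_{n,b}(x)-f(x)|\to0\quad\text{almost surely}.\tag{9}$$

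Because of the supremum, the bandwidth may depend on the data and on $x$. Constant lags $k_j$ give the following result.

**Corollary 1.** *Assume Condition 1, $b_n\le\bar b_n\to0$ and $nb_n/\log\log n\to\infty$. Then (9) holds under any one of the following conditions:*

(a) *the mutual information between $X_k$ and $\mathcal F_0$ is finite for some $k$;*

(b) *$\mathbb E\int f_k(x|\mathcal F_0)\log^+f_k(x|\mathcal F_0)\,dx<\infty$ for some $k$;*

(c) *$\mathbb E\log^+c_0<\infty$.*

**Proof.** By Lemma 1(ii), (7) holds with $k_j\equiv k$ if $\mathbb E\log^+\xi_k<\infty$. This is immediate under (b), and (c) implies (b). Under (a), $f_k$ exists, and the mutual information is the mean of $\log\{f_k(X_k|\mathcal F_0)/f(X_k)\}$. The negative part of this variable has mean at most $1/e$. Hence its positive part is integrable, and it dominates $\log^+\xi_k$. □

The bandwidth condition in Corollary 1 is the classical one for iid data [3]. To trade height for memory, we use regular bandwidths.

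**Condition 2.** *The sequence $b_n$ decreases to $0$, $b_1=1$, and $nb_n$ is nondecreasing. For some $\gamma\in(0,1)$ and $C\ge1$, we have $nb_n\ge n^\gamma$ and $b_{n^2}\ge b_n^C$ for all large $n$.*

This covers $b_n=n^{-a}$ for $0<a<1$, as well as slower sequences such as $1/(1+\log n)$. A constant factor in $b_n$ can be absorbed into $K$.

Let $n_j$ be the smallest power of two with $b_{n_j}\le2^{-j}$. Since $b_{2n}\ge b_n/2$,

$$n_0=1,\qquad 2^{-j-1}<b_{n_j}\le2^{-j},\qquad n_{j+1}\ge2n_j .\tag{10}$$

**Corollary 2.** *Assume Conditions 1 and 2. If $\sum_j\delta(n_j,2^j)<\infty$, then $\hat f_{n,b_n}$ is pointwise consistent. For a Bernoulli shift this holds under (2), and in particular if*

$$\sum_{k=1}^\infty\bar\theta_1(k)\log(1/b_k)<\infty .\tag{11}$$

**Proof.** Choose integers $r\geq1$ and $q$ with $2^r\ge2/\gamma$ and $q\ge2C^r$, and put $k_j=n_{\lfloor j/q\rfloor}$. By Lemma 1(i), the sum in (7) is at most $q\sum_{i\ge0}\delta(n_i,2^i)$.

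Let $n$ be large, let $j=j(b_n)$, and let $m$ be the power of two in $[n^{\gamma/2},2n^{\gamma/2})$. Since $m^{2^r}\ge n$, Condition 2 gives $b_m^{C^r}\le b_n<2^{1-j}$. Hence $b_m\le2^{-j/q}$, so that $k_j\le m$. Thus $nb_n/k_j\ge n^{\gamma/2}/2$, and (8) holds.

Sufficiency of (2) follows from Lemma 1(iii). Finally, at most $\log_2(1/b_{i+1})\le1+\log_2(1/b_i)$ indices $j\ge1$ satisfy $n_j\le i+1$. Hence (11) implies $\sum_j\tau(n_j)<\infty$. □

### 2.3. Necessity

Let $\varphi$ and $\chi$ be positive nonincreasing functions on $[1,\infty)$. An *estimator* is any sequence of Borel functions $\tilde f_n(x)=\tilde f_n(x;X_1,\ldots,X_n)$.

Let $\mathcal M$ be the class of $[0,1]$-valued Bernoulli shifts for which $c_0$ is bounded and $\sup_x\theta_{k,2}(x)$ decays geometrically. These processes satisfy the height and memory assumptions of [17] in a strong form.

**Theorem 2.** *Assume $\sum_j\varphi(2^j)=\infty$. Let $\tilde f_n$ be an estimator that converges to $f$ in $dx\otimes\mathbb P$ measure on $[0,1]\times\Omega$ for every process in $\mathcal M$. Then there is a Bernoulli shift, with $X_0$ uniform on $[0,1]$, such that*

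$$c_0<\infty\ \text{ almost surely},\qquad\mathbb P(c_0>u)\le\varphi(u)\quad(u\ge1),$$

*and, for almost every $x\in[0,1]$,*

$$\limsup_{n\to\infty}\tilde f_n(x)=\infty\quad\text{almost surely}.$$

**Theorem 3.** *Assume Conditions 1 and 2, and let $K\ge0$ be bounded away from zero near the origin. Suppose that*

$$\sum_{j=1}^\infty\min\{\varphi(2^j),\chi(n_j)\}=\infty .\tag{12}$$

*Then there is a Bernoulli shift, with $X_0$ uniform on $[0,1]$, such that*

$$\mathbb P(c_0>u)\le\varphi(u)\quad(u\ge1),\qquad\tau(k)\le\chi(k)\quad(k\ge1),\tag{13}$$

*and, for every $x\in(0,1)$, $\limsup_n\hat f_{n,b_n}(x)=\infty$ almost surely.*

**Corollary 3.** (i) *There is an estimator that is pointwise consistent for all Bernoulli shifts with $\mathbb P(c_0>u)=O(\varphi(u))$ if and only if $\sum_j\varphi(2^j)<\infty$. In that case the kernel estimates of Corollary 1 have this property.*

(ii) *Let $K$ and $b_n$ be as in Theorem 3. Then $\hat f_{n,b_n}$ is pointwise consistent for all Bernoulli shifts satisfying (13) if and only if the series in (12) converges.*

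**Proof.** The class in (i) contains $\mathcal M$, so (i) follows from Corollary 1(c) and Theorem 2. Part (ii) follows from Corollary 2 and Theorem 3. □

For example, take $b_n=n^{-a}$, $\varphi(u)=(1+\log u)^{-\alpha}$ and $\chi(k)=(1+\log k)^{-\beta}$. Then consistency holds over the class (13) exactly when $\max(\alpha,\beta)>1$.

Theorem 2 also shows that no weaker moment of the likelihood ratio can replace mutual information in Corollary 1. Let $\Psi\ge0$ be nondecreasing with $\Psi(u)=o(\log u)$. Choose a random variable $W\ge1$ with $\mathbb E\Psi(W)<\infty$ and $\mathbb E\log W=\infty$, and take $\varphi(u)=\mathbb P(W>u)$. The process of Theorem 2 then satisfies

$$\mathbb E\,\Psi\{f_1(X_1|\mathcal F_0)/f(X_1)\}<\infty,$$

and so does every process in $\mathcal M$. Hence no estimator is pointwise consistent under this condition.

## 3. Kernel regression estimation

Let $Y_t=G_1(\mathcal F_{t+m})$ for a bounded measurable function $G_1$ and a fixed integer $m\ge0$. Put

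$$g(x)=\mathbb E(Y_0|X_0=x),\qquad T_{n,b}(x)=\frac1n\sum_{t=1}^nY_tK_b(x-X_t).$$

The Nadaraya–Watson estimate of $g$ is $T_{n,b}/\hat f_{n,b}$.

**Theorem 4.** *Under the assumptions of Theorem 1, for almost every $x$,*

$$\sup_{b_n\le b\le\bar b_n}|T_{n,b}(x)-g(x)f(x)|\to0\quad\text{almost surely}.$$

*Consequently the Nadaraya–Watson estimate converges almost surely to $g(x)$, uniformly over these bandwidths, at almost every $x$ with $f(x)>0$.*

No continuity of $g$ is assumed, and the regression errors need not be martingale differences. The choice $Y_t=\mathbf 1\{X_{t+1}\le y\}$ gives consistent estimates of the conditional distribution function of $X_{t+1}$ given $X_t$.

## 4. Applications

### 4.1. Linear processes

Let $X_t=\varepsilon_t+\sum_{i\ge1}a_i\varepsilon_{t-i}$, where the $\varepsilon_t$ are iid with density $f_\varepsilon$ and the series converges almost surely. Then $f_1(\cdot|\mathcal F_0)$ is a translate of $f_\varepsilon$. Corollary 1(b) applies as soon as

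$$\int f_\varepsilon\log^+f_\varepsilon<\infty .\tag{14}$$

No further assumption on the coefficients or on moments is needed, and $f_\varepsilon$ may be unbounded.

### 4.2. Location–scale models

Let $X_t=m_t+\sigma_t\varepsilon_t$ be a Bernoulli shift in which $m_t$ and $\sigma_t>0$ are functions of $\mathcal F_{t-1}$. Then $f_1(X_1|\mathcal F_0)=f_\varepsilon(\varepsilon_1)/\sigma_1$. Corollary 1(b) therefore applies under (14) and

$$\mathbb E\log^+(1/\sigma_0)<\infty .$$

This covers stationary causal solutions of nonlinear autoregressions of finite or infinite order with additive noise, without any contraction condition. It also covers exponential GARCH models [11] with integrable $\log\sigma_t$, however long their memory. If $\sigma_t$ is not bounded away from zero, then $c_0$ is unbounded, so the height condition of [17] fails.

### 4.3. Processes without predictive densities

Take $\varepsilon_t=X_t$, and let $\beta(k)$ be the coefficient of absolute regularity. By (5), $\delta(k,u)\le\beta(k)$. For $b_n=n^{-a}$, Corollary 2 gives pointwise consistency whenever $\sum_k\beta(k)/k<\infty$. The predictive distributions may have atoms at every lag, as they do for Metropolis chains.

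## 5. A comparison with earlier results

Theorem 2 of [17] gives an almost sure uniform rate. It assumes a bounded $c_0$, a moment condition, and polynomial bounds on the accumulated $\mathcal L^2$ dependence measures of $f_1$ and its derivative. Our conclusions are weaker in kind: they give no rate and allow a null set of exceptional points. In exchange, the assumptions are the weakest possible in the sense of Corollary 3.

Irle [8] and Walk [15] proved pointwise strong consistency under covariance and mixing conditions. Without mixing, Györfi [5] obtained strong $L^2$ consistency when $\mathbb E\int f_1^2<\infty$; see also Györfi and Masry [7]. Delecroix [4] studied ergodic processes under regularity assumptions on the conditional densities. The procedures of Nobel, Morvai and Kulkarni [12] and Yakowitz et al. [18] work for ergodic data, but need a known bound on the variation or the Lipschitz constant of the target. Theorems 1 and 4 require no smoothness of $f$, $g$ or $f_1$.

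The closest negative result is that of Adams and Nobel [1], which rules out consistency in $L^1$ over all ergodic processes. Theorem 2 describes a different obstruction, because the kernel estimate *is* $L^1$ consistent whenever $f_1$ exists and $b=b_n\to0$, $nb_n\to\infty$. To see this, write

$$\hat f_{n,b}-f=D_n+K_b*(\bar f_n-f)+(K_b*f-f),\qquad\bar f_n=\frac1n\sum_{t=1}^nf_1(\cdot|\mathcal F_{t-1}).$$

The last two terms tend to zero in $L^1(dx\otimes\mathbb P)$, by the mean ergodic theorem and the continuity of translations. The martingale average $D_n$ satisfies $\mathbb E|D_n|\le2|K_b|*f$, and $\mathbb ED_n^2(x)=O(1/(nb))$ for almost every $x$. So it tends to zero in $L^1(dx\otimes\mathbb P)$ as well. Thus the classes in Theorem 2 admit consistent estimation in the mean, but not pointwise. We know of no earlier identification of this boundary, or of the test (2).

Several ideas in the proofs are borrowed.

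- A kernel estimate averages over rectangles in time and space. The space $L\log L$ is the threshold for differentiation along rectangles, by Jessen, Marcinkiewicz and Zygmund [9] and Saks [13].
- The geometry in Section 6.2 follows the construction of Stokolos [14] for sparse families of rectangles. Choosing scales successively against a given estimator is in the spirit of [1].
- Step 3 of Section 6.1 is Maker's argument [10]. Barron [2] used finite information to obtain domination in a related ergodic theorem.
- The separation of a martingale from its compensator is as in [17]. Here the conditioning lag is chosen separately for each observation.

## 6. Proofs

We use two standard maximal inequalities. For $h\ge0$, let $Mh(x)$ be the supremum of $\mu(I)^{-1}\int_Ih\,d\mu$ over bounded open intervals $I\ni x$. Then

$$\mu\{Mh>s\}\le\frac2s\int h\,d\mu .\tag{15}$$

For a nonnegative stationary sequence $(Z_t)$,

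$$\mathbb P\Big(\sup_n\frac1n\sum_{t=1}^nZ_t>s\Big)\le\frac{\mathbb EZ_0}s .\tag{16}$$

The next lemma supplies the parameters for both counterexamples.

**Lemma 2.** *Let $t_j>0$ be nonincreasing with $\sum_jt_j=\infty$. There are numbers $\pi_N\ge0$ and integers $0\le h_N\le N/2$, with $h_N\to\infty$, such that*

$$\sum_{N\ge j}\pi_N\le\frac{\min(t_j,1)}4\quad(j\ge1),\qquad\sum_{N\ge1}N2^{-h_N}\pi_N=\infty .\tag{17}$$

**Proof.** We may assume $t_j\le1$. We may also assume $t_j\to0$, since otherwise we can replace $t_j$ by $j^{-1}\inf_it_i$. Put $\pi_N=(t_N-t_{N+1})/4$. Then $\sum_NN\pi_N=\sum_jt_j/4=\infty$, and it remains to let $h_N$ increase slowly enough. □

### 6.1. Proof of Theorems 1 and 4

Theorem 1 is the case $Y_t\equiv1$ of Theorem 4. By linearity we may assume $0\le Y_t\le1$. Replacing $\varepsilon_t$ by $\varepsilon_{t+m}$ and $k_j$ by $k_j+m$, we may assume $m=0$. By Lemma 1(i), we may round each $k_j$ up to a power of two. These changes preserve (7) and (8).

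*Step 1: assigning a level to each observation.* By the Hahn decomposition, there is a set $A_l$ such that $\Pi_{k_l}\le2^{l+1}\Lambda$ on $A_l$ and $\Pi_{k_l}(A_l^c)\ge2^{l+1}\Lambda(A_l^c)$. Testing (5) with $A_l^c$ gives $\Pi_{k_l}(A_l^c)\le2\delta(k_l,2^l)$. Define

$$\ell_t=\min\{l\ge1:(X_t,\mathcal F_{t-k_l})\in A_l\}.$$

This is a stationary adapted sequence, and

$$\mathbb E\ell_0=1+\sum_{l\ge1}\mathbb P(\ell_0>l)\le1+2\sum_{l\ge1}\delta(k_l,2^l)<\infty .\tag{18}$$

The measure

$$A\mapsto\mathbb E\big[Y_t\mathbf 1\{\ell_t=l,\ (X_t,\mathcal F_{t-k_l})\in A\}\big]$$

does not depend on $t$ and is at most $2^{l+1}\Lambda$. Let $h_l\in[0,2^{l+1}]$ be its density with respect to $\Lambda$, and write $h_{l,t}(x)=h_l(x,\mathcal F_{t-k_l})$. For Borel sets $B\subset\mathbb R$,

$$\mathbb E\big[Y_t\mathbf 1\{\ell_t=l,X_t\in B\}\mid\mathcal F_{t-k_l}\big]=\int_Bh_{l,t}\,d\mu .\tag{19}$$

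Taking expectations and summing over $l$ gives

$$\{1+f(x)\}\sum_l\mathbb Eh_{l,0}(x)=g(x)f(x)\quad\text{for almost every }x.\tag{20}$$

Fix a bounded nondegenerate interval $I$ with rational endpoints, and write $I_j=x+2^{-j}I$. Define

$$R_{n,j}=\sum_{t=1}^n\mathbf 1\{\ell_t>j,X_t\in I_j\},\qquad S_{n,j}=\sum_{t=1}^nY_t\mathbf 1\{\ell_t\le j,X_t\in I_j\},$$

$$C_{n,j}=\sum_{t=1}^n\sum_{l\le j}\int_{I_j}h_{l,t}\,d\mu .$$

*Step 2: observations of high level.* By (16) and Fubini's theorem, for $\eta>0$,

$$\int\mathbb P\Big(\sup_n\frac{2^jR_{n,j}}n>\eta\Big)dx\le\frac{|I|\,\mathbb P(\ell_0>j)}\eta .$$

By (18) the right side is summable in $j$. Hence, for almost every $x$,

$$\sup_n2^jR_{n,j}/n\to0\quad\text{almost surely as }j\to\infty.\tag{21}$$

*Step 3: the compensator.* Since $Mh_{l,0}\le2^{l+1}$, inequality (15) gives

$$\int(Mh_{l,0}-2^{-l})_+\,d\mu=\int_{2^{-l}}^{2^{l+1}}\mu\{Mh_{l,0}>s\}\,ds\le5l\int h_{l,0}\,d\mu .$$

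Put $H=\sum_lMh_{l,0}$. By (19), $\mathbb E\int h_{l,0}\,d\mu\le\mathbb P(\ell_0=l)$. Therefore

$$\int\mathbb E(H-1)_+\,d\mu\le5\,\mathbb E\ell_0<\infty,$$

and $\mathbb EH(x)<\infty$ for almost every $x$. Set

$$w_{j,t}=2^j\sum_{l\le j}\int_{I_j}h_{l,t}\,d\mu,\qquad w_{\infty,t}=|I|\{1+f(x)\}\sum_lh_{l,t}(x).$$

Choose $a$ with $I\subset(-a,a)$. At a Lebesgue point of $f$, the number

$$c_x=\sup_{j\geq1}2^j\mu\big((x-a2^{-j},x+a2^{-j})\big)$$

is finite, and the $l$th term of $w_{j,0}$ is at most $c_xMh_{l,0}(x)$. Apply Lebesgue's differentiation theorem to each term, and then dominated convergence in $l$. For almost every $x$ we obtain

$$w_{j,0}\to w_{\infty,0}\ \text{ almost surely},\qquad\sup_jw_{j,0}\le c_xH(x).$$

It follows that $\mathbb E\sup_{j\ge i}|w_{j,0}-w_{\infty,0}|\to0$ as $i\to\infty$. Apply the ergodic theorem to $w_{\infty,t}$ and to each of these suprema. By (20), for almost every $x$, almost surely,

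$$2^jC_{n,j}/n\to|I|g(x)f(x)\quad\text{as }\min(n,j)\to\infty .\tag{22}$$

*Step 4: the martingale part.* For a power of two $\kappa\le k_j$, let

$$V_t^\kappa=Y_t\mathbf 1\{\ell_t\le j,\ k_{\ell_t}=\kappa,\ X_t\in I_j\},\qquad v_t^\kappa=\mathbb E(V_t^\kappa|\mathcal F_{t-\kappa}).$$

Summing over $\kappa$ and $t\le n$, the $V_t^\kappa$ add up to $S_{n,j}$. By (19), the $v_t^\kappa$ add up to $C_{n,j}$.

For real $s$ and $V\in[0,1]$ we have $e^{sV}\le1+(e^s-1)V$. Successive conditioning along a residue class modulo $\kappa$ therefore gives

$$\mathbb E\exp\Big[\sum_{t\le n,\ t\equiv r\ (\mathrm{mod}\ \kappa)}\{sV_t^\kappa-(e^s-1)v_t^\kappa\}\Big]\le1 .$$

There are $2k_j-1$ pairs $(\kappa,r)$. Convexity of the exponential yields

$$\mathbb E\exp\Big\{\frac{sS_{n,j}-(e^s-1)C_{n,j}}{2k_j}\Big\}\le1 .$$

Let $0<s\le1$. Apply Markov's inequality with $\pm s$, using $e^{\pm s}-1\le\pm s+s^2$. This gives

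$$\mathbb P\big\{|S_{n,j}-C_{n,j}|>s(C_{n,j}+n2^{-j})\big\}\le2\exp\Big(-\frac{s^2n2^{-j}}{2k_j}\Big).\tag{23}$$

Call $j$ *admissible* for $n$ if $n2^{-j}/k_j\ge4s^{-2}\log\log n$. The left side at least doubles when $j$ decreases by one. For large $n$, the sum of (23) over admissible $j$ is therefore at most $4(\log n)^{-2}$. This is summable along the grid $n=\lceil(1+s)^i\rceil$, $i\geq1$. Almost surely, the event in (23) fails for all large grid points $n$ and all admissible $j$.

*Step 5: conclusion.* Discard a null set of $(x,\omega)$ so that Steps 2–4 hold for all rational $I$ and $s$. Let $b=b(n)\in[b_n,\bar b_n]$ be any sequence, and put $j=j(b)$. Then $j\to\infty$. By (8), $j$ is eventually admissible for both grid points adjacent to $n$.

Since $S_{n,j}$ increases with $n$, we can bound it by its values at these two grid points. Use (22) and Step 4, and then let $s\downarrow0$. Together with (21), this gives

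$$\frac{2^j}n\sum_{t=1}^nY_t\mathbf 1\{X_t\in x+2^{-j}I\}\to|I|g(x)f(x).$$

By monotonicity in $I$, the convergence is uniform over all subintervals of any bounded interval. Since $1\le2^jb<2$, it follows that $T_{n,b}(x)\to g(x)f(x)\int K$ whenever $K$ is a step function with bounded support.

A kernel satisfying Condition 1 lies between two such step functions whose integrals are arbitrarily close. The same limit therefore holds for it. As the sequence $b(n)$ was arbitrary, the theorem follows. □

### 6.2. Proof of Theorem 2

We start from iid uniform variables and occasionally overwrite some of their binary digits. The overwriting is controlled by hidden variables that change on widely separated time scales.

*Step 1: the process.* A *register* with law $Q$ and rate $\rho\in(0,1]$ is built from iid pairs $(W_s,\upsilon_s)$, where $W_s\sim Q$ and $\upsilon_s$ is an independent uniform variable. It is *refreshed* at time $s$ if $\upsilon_s\le\rho$. Its value at time $t$ is $W_s$, where $s$ is the last refresh time strictly before $t$. Different registers are independent.

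Apply Lemma 2 with $t_j=\varphi(2^j)$. For each $N\ge1$ create $2^N$ *blocks* of type $N$, and list all blocks in order of type. Suppose block $r$ has type $N$, and write $h=h_N$ and $L=N-h$. The block consists of:

- $N$ binary digit positions, not shared with any other block;
- $L$ registers called *switches*, each uniform on $\{0,1\}$;
- one register called the *label*, which is uniform on $\{0,1\}^N$ with probability $2^{-h}\pi_N$ and is blank otherwise.

The positions and rates are chosen in Step 2. A block is *on* when its label is not blank and all its switches equal $1$. This has probability $2^{-N}\pi_N$. By (17), the probability that some block is on at a given time is at most $1/4$.

Let $U_t$ be iid uniform on $[0,1]$ and independent of the registers. If no block is on at time $t$, put $X_t=U_t$. Otherwise, take the first block that is on, and obtain $X_t$ by writing its label into the digits of $U_t$ at that block's positions.

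Let $\varepsilon_t$ consist of $U_t$ and all the pairs $(W_t,\upsilon_t)$. Then $X_t$ is a Bernoulli shift. It is uniformly distributed, because the labels are uniform. The registers at time $1$ are functions of $\mathcal F_0$. Hence $c_0=2^N$ if the first block on at time $1$ has type $N$, and $c_0=1$ if no block is on. By (17),

$$\mathbb P(c_0>u)\le\sum_{N:\,2^N>u}\pi_N\le\varphi(u),\qquad u\geq1.$$

*Step 2: choice of rates and positions.* We proceed through stages $(r,j)$, $1\le j\le L$, in lexicographic order. Here $N$, $h$ and $L$ refer to block $r$. Fix $\eta_{r,j}>0$ with $\sum\eta_{r,j}<\infty$, and let $\mathbb Q=dx\otimes\mathbb P$ on $[0,1]\times\Omega$.

For $z\in\{0,1\}^N$, define an auxiliary process $X^{r,j,z}$ by modifying the construction as follows.

- Ignore all blocks after $r$.
- In block $r$, hold the label at $z$ and hold switches $j+1,\ldots,L$ at $1$.
- In block $r$, overwrite only the first $j+h$ positions.

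At stage $(r,j)$ we first choose the rates and positions that this process uses and that are not yet fixed. The new rates are those of switch $j$ and, when $j=1$ and $r>1$, of the label of block $r-1$. They are subject to rules (A) and (B) below.

The process $X^{r,j,z}$ uses finitely many registers and positions, so its predictive density is bounded. Moreover, $f_1(\cdot|\mathcal F_k)=f_1(\cdot|\mathcal F_k^*)$ once each of these registers has been refreshed in $\{1,\ldots,k\}$. By (3), the process belongs to $\mathcal M$.

Let $B_{r,j}(z)$ be the set of $x$ whose digits agree with $z$ at the first $j+h$ positions of block $r$. With probability at least $\frac34 2^{-j}$, no earlier block is on and the first $j$ switches equal $1$. On that event the auxiliary observation is uniform on $B_{r,j}(z)$, a set of measure $2^{-j-h}$. Its marginal density is therefore at least $\frac342^h$ on that set.

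By the hypothesis on $\tilde f_n$, we can finish the stage by choosing $n=n_{r,j}$, larger than all earlier sample sizes, such that

$$\sum_z\mathbb Q\big\{x\in B_{r,j}(z),\ \tilde f_n(x;X_1^{r,j,z},\ldots,X_n^{r,j,z})\le2^{h-1}\big\}\le\eta_{r,j}.\tag{24}$$

Put $A_{r,j}=\{(x,y_1,\ldots,y_n)\in[0,1]^{n+1}:\tilde f_n(x;y_1,\ldots,y_n)\le2^{h-1}\}$.

For $D\subset\{1,\ldots,n\}$, let $\sigma_{D,m}$ flip the $m$th binary digit of each $y_t$ with $t\in D$. This map preserves Lebesgue measure. Approximation by finite unions of dyadic cubes shows that $|A\triangle\sigma_{D,m}A|\to0$ as $m\to\infty$, for every Borel set $A$. We can therefore impose the following rules, each for all of the finitely many stages $(r,j)$ already completed.

(A) The $i$th rate chosen is at most $2^{-i}\eta_{r,j}/n_{r,j}$.

(B) The $i$th position chosen, $m_i$, exceeds all earlier positions and satisfies

$$2^{in_{r,j}}\sum_D|A_{r,j}\triangle\sigma_{D,m_i}A_{r,j}|\le2^{-i}\eta_{r,j}.$$

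*Step 3: comparison with the auxiliary processes.* Let $E_{r,j}(x)$ be the event that, at time $1$ and in block $r$,

- the label is some $z$ with $x\in B_{r,j}(z)$;
- switch $j$ equals $0$;
- switches $j+1,\ldots,L$ equal $1$.

We claim that

$$\mathbb Q\big\{(x,\omega):\omega\in E_{r,j}(x),\ \tilde f_{n_{r,j}}(x)\le2^{h-1}\big\}\le3\eta_{r,j}.\tag{25}$$

Write $n=n_{r,j}$. Let $X^{[i]}$ be the vector $(X_1,\ldots,X_n)$ computed with only the overwritings at positions $m_1,\ldots,m_i$. Let $i_0$ be the number of positions chosen by the end of stage $(r,j)$.

By (A), with probability at least $1-\eta_{r,j}$, no register whose rate is chosen after this stage is refreshed in $\{1,\ldots,n\}$. On that event and $E_{r,j}(x)$, we have $X^{[i_0]}=(X_1^{r,j,z},\ldots,X_n^{r,j,z})$, where $z$ is the label at time $1$. By (24), the analogue of (25) for $X^{[i_0]}$ holds with the bound $2\eta_{r,j}$.

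Now let $i>i_0$. Given all the registers, $X^{[i-1]}$ has a density bounded by $2^{in}$. The vector $X^{[i]}$ is obtained from it by flipping digit $m_i$ in some coordinates. By (B),

$$\mathbb Q\big\{\mathbf 1_{A_{r,j}}(x,X^{[i]})\ne\mathbf 1_{A_{r,j}}(x,X^{[i-1]})\big\}\le2^{-i}\eta_{r,j}.$$

At most one block acts at each time, so $X^{[i]}=(X_1,\ldots,X_n)$ for all large $i$. Summing over $i>i_0$ proves (25).

*Step 4: divergence.* Fix $x$. The events $E_{r,1}(x),\ldots,E_{r,L}(x)$ are disjoint, since $j$ is the last switch equal to $0$. Each has probability

$$2^{-h}\pi_N\cdot2^{-j-h}\cdot2^{-(L-j+1)}=2^{-N-h-1}\pi_N .$$

Their unions $E_r(x)$ are independent for different $r$. There are $2^N$ blocks of type $N$, and $L\ge N/2$. Hence

$$\sum_r\mathbb P\{E_r(x)\}\ge\frac14\sum_NN2^{-h_N}\pi_N=\infty .$$

So infinitely many of the events $E_{r,j}(x)$ occur almost surely. By (25) and the Borel–Cantelli lemma, for $\mathbb Q$-almost every $(x,\omega)$, all but finitely many of these occurrences have $\tilde f_{n_{r,j}}(x)>2^{h-1}$. Since $h\to\infty$ as $r\to\infty$, the theorem follows. □

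### 6.3. Proof of Theorem 3

Choose an integer $q\ge0$ such that $K\ge2^{-q}$ on $[-2^{-q},2^{-q}]$, and put $\lambda_j=2^{-j-q-3}$. Apply Lemma 2 with

$$t_j=\min\{\varphi(1/\lambda_j),\chi(n_j)\}.$$

This sequence is not summable, by (12) and the monotonicity of $\chi$.

*Step 1: the process.* By (10), the numbers $n_i/2$, $i\ge1$, are distinct powers of two. Let $A_N$ be the set of integers in $[0,n_N)$ whose binary digit of weight $n_i/2$ vanishes for every $h_N<i\le N$. Then

$$|A_N|=n_N2^{h_N-N}.$$

At each time $s\in\mathbb Z$, independently, a Poisson number of *bursts* of type $N$ is born, with mean $\pi_N/|A_N|$. Each burst has an independent uniform location $\zeta\in[0,1)$. A burst of type $N$ born at time $s$ is *active* at the times $s+1+A_N$. The mean number of bursts active at a given time is $\sum_N\pi_N\le1/4$.

Let $U_t$ be iid uniform and independent of the bursts. If exactly one burst is active at time $t$, with type $N$ and location $\zeta$, put

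$$X_t=\zeta+\lambda_NU_t\pmod 1 .$$

Otherwise put $X_t=U_t$. Let $\varepsilon_t$ consist of $U_t$ and the bursts born at time $t$. This defines a Bernoulli shift with uniform marginal distribution.

We check (13). By (17),

$$\mathbb P(c_0>u)\le\sum_{N:\,1/\lambda_N>u}\pi_N\le\varphi(u).$$

The densities $f_1(\cdot|\mathcal F_i)$ and $f_1(\cdot|\mathcal F_i^*)$ agree unless a burst in $\varepsilon_0$, or in its copy, is active at time $i+1$. By (3),

$$\bar\theta_1(i)\le4\sum_N\frac{\pi_N}{|A_N|}\mathbf 1\{i\in A_N\}.$$

Summing over $i\ge k-1$ gives $\tau(k)\le4\sum_{N:\,n_N\ge k}\pi_N\le\chi(k)$.

*Step 2: bursts that affect a given point.* Fix $x\in(0,1)$. Consider only types $N\ge N_0$, where $N_0$ is so large that $x+2\lambda_{h_N}<1$ for all such $N$. Write $h=h_N$, and let $h<j\le N$.

Partition $[0,n_N)$ into consecutive segments of length $n_j$. Exactly $(n_N/n_j)2^{j-N}$ of them meet $A_N$, and each of these contains $n_j2^{h-j}$ of its points.

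Call a burst of type $N$, born at time $s$ with location $\zeta$, a *hit of level $j$* if

- one of these segments, translated by $s+1$, starts in $\{1,\ldots,n_j\}$, and
- $x+\lambda_j/2<\zeta\le x+\lambda_j$.

There are $n_N2^{j-N}$ birth times satisfying the first requirement. Hits of type $N$ and level $j$ therefore have total intensity

$$\frac{\pi_N}{|A_N|}\cdot n_N2^{j-N}\cdot\frac{\lambda_j}2=2^{-h-q-4}\pi_N .$$

Different levels correspond to disjoint sets of locations, and there are at least $N/2$ levels. By (17), the hits of types $N\ge N_0$ have infinite total intensity. The intensity measure has no atoms, so we can select a set $\mathcal H$ of such hits with intensity exactly $1$.

*Step 3: divergence.* With probability $e^{-1}$, exactly one burst belongs to $\mathcal H$. Condition on this event and on that burst, and let $N$ and $j$ be its type and level. Its translated segment provides $n_j2^{h-j}$ active times in $[1,2n_j]$.

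The remaining bursts form a Poisson process on the complement of $\mathcal H$. They cover any given time with probability at most $1/4$. By Markov's inequality, with conditional probability at least $1/2$, at least half of these active times are covered by no other burst.

At each such time, $|X_t-x|\le2\lambda_j=2^{-q}2^{-j-2}$. By (10) and Condition 2, $2^{-j-2}<b_{2n_j}\le2^{-j}$. Since $K\ge0$, it follows that, for $n=2n_j$,

$$\hat f_{n,b_n}(x)\ge2^{-q}\,\frac{n_j2^{h-j-1}}{2n_j2^{-j}}=2^{h-q-2}.$$

Letting $N_0\to\infty$, so that $h\to\infty$, we obtain

$$\mathbb P\Big\{\sup_n\hat f_{n,b_n}(x)=\infty\Big\}\ge\frac1{2e}.$$

Shifting the sample by one time unit changes $\hat f_{n,b_n}(x)$ by at most $\sup K/(nb_n)$, which is bounded in $n$. The event above is therefore shift invariant, and by ergodicity it has probability one. □
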